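# GNNs vs. DNNs: Deep ReLU Graph Networks of Any Width Are Learnable in Polynomial Time at Constant Degree and Constant Fan-Out Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovery guarantees for nonlinear graph neural networks (GNNs) of finite width stop at one hidden layer, and ordinary deep neural networks (DNNs) are cryptographically hard to learn. We ask two questions: *1) Can message passing make a deep network efficiently learnable? 2) If so, are full neighborhoods needed?*

We study ReLU graph convolutional networks of any fixed depth, with Gaussian features, well-conditioned weights and centered activations. The graph satisfies a local expansion condition. It may be irregular and contain many short cycles. We have three findings. 1) Once the degree exceeds a constant that does not depend on the width, all parameters can be recovered to any accuracy in polynomial time, with an exponent independent of the depth. 2) A constant fan-out size suffices, at any batch size. 3) Under a standard cryptographic assumption, the same class of networks cannot be learned in polynomial time at small degree, and in particular without edges.

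## 1 INTRODUCTION

Mini-batch GNN training reads $b$ labeled nodes per iteration and samples $\beta$ neighbors per node and hop [1]. Liu, Zheng, Su and Wu [2] compare it with full-graph training by varying these two numbers. They stress that message passing makes GNN training behave differently from DNN training. Their convergence analysis treats a one-layer ReLU teacher on an irregular graph, and they leave multi-layer nonlinear models as future work.

A worst-case extension to many layers faces an obstacle. On a graph without edges a GNN is a DNN, and constant-depth ReLU DNNs are hard to learn even from Gaussian inputs [3, 4]. Any positive result must therefore use the graph. To describe sparse graphs, it must also allow the width to be far larger than the degree.

**Research questions.** Does a sparse graph remove the computational barrier to learning deep networks? Does this benefit survive neighbor sampling?

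We answer both questions affirmatively.

▹ We recover a teacher of any fixed depth and any width in polynomial time, on bounded-degree graphs that need be neither regular nor locally tree-like. The required fan-out size is independent of the width, the degree and the accuracy (Theorem 1).

▹ We prove that projected gradient training converges linearly inside an operator-norm ball whose radius is independent of width and degree. Our initialization reaches this ball (Theorem 2).

▹ We prove that a lower bound on the degree is necessary, even for orthogonal weight matrices (Theorem 3).

## 2 BACKGROUND AND MOTIVATION

### 2.1 Learning GNNs

Zhang et al. [5] recover one-hidden-layer GNNs by tensor initialization followed by gradient descent. We follow the same two-stage plan. Li et al. [6] also treat one convolutional layer. Awasthi et al. [7] analyze one-round ReLU GNNs and deep linear GNNs. The analysis in [2] builds on theirs and allows irregular graphs. We know of no published polynomial-time recovery theorem for nonlinear GNNs of arbitrary depth.

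### 2.2 Learning Deep Networks

The algorithm of Chen, Klivans and Meka [8] is exponential in the network size. Other results treat convolutional models with a single filter per layer [9, 10], or hierarchical grammars [11]. Fiedler et al. [12] recover products of weight matrices and activation derivatives, which they call entangled weights, from chosen queries to smooth networks. Averaged products of this kind appear below. The idea of isolating a clean signal for each layer is formulated in [11], and the use of Gaussian score tensors comes from [13].

### 2.3 Challenges

At constant degree, each node aggregates a few vectors of very high dimension. No multivariate central limit theorem applies, and a union bound over channels fails. The inputs of hidden ReLU units can also have atoms.

We work instead with noise stability [14]. Forward and backward signals remain close to low-degree polynomials of the features, so they cannot concentrate on the few channels that behave atypically. The same property lets a constant fan-out size capture most of the Jacobian.

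## 3 PRELIMINARIES

### 3.1 Notation

The graph is undirected, with $n$ nodes, maximum degree $d$, adjacency matrix $\mathbf A$ and degree matrix $\mathbf D$. Put
$$B=\sqrt{d+1}\,(\mathbf D+I)^{-1/2}(\mathbf A+I)(\mathbf D+I)^{-1/2}.$$
Since $\sigma(z)=\max(z,0)$ is homogeneous, the factor $\sqrt{d+1}$ only fixes units.

Features are $x_v\in\mathbb R^r$, collected in $X$, and the width is $h\le r$. The parameters $\theta=(W_l,\mu_l)_{l\le L}$ consist of $W_1\in\mathbb R^{h\times r}$, $W_l\in\mathbb R^{h\times h}$ for $l\ge2$, and $\mu_l\in\mathbb R^h$. Starting from $H^0_v=x_v$, the network computes
$$Z_v^l=W_l\sum_uB_{vu}\big(H_u^{l-1}-\mathbb EH_u^{l-1}\big)+\mu_l,\qquad H^l_v=\sigma(Z^l_v),\qquad f_\theta=H^L. \tag{1}$$

For $L=1$ and $\mu_1=0$, this is the model of [2] up to scale. If all nodes have isomorphic neighborhoods, the centering merges into a shared bias and (1) is an ordinary graph convolutional network. In general it is mean subtraction with per-node statistics.

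We write $|\cdot|$ for Euclidean and Frobenius norms, and
$$\operatorname{dist}(\theta,\theta')=\max_l\big(\|W_l-W_l'\|_{\rm op}+\|\mu_l-\mu_l'\|_\infty\big).$$
Labels are $y=f_{\theta^*}$, computed on the full graph. The expected loss is $\mathcal L(\theta)=\frac1{2n}\sum_v\mathbb E|f_{\theta,v}-y_v|^2$.

The learner knows the graph. An *example* consists of a uniformly random node, its label, and the features reached by $L$ hops of neighbor sampling. Each reached node keeps itself and draws $\beta$ neighbors without replacement, or all of them if it has fewer. Different examples have independent features.

This also covers a single large graph with one feature matrix. The receptive fields of $N$ random nodes are disjoint with probability at least $1-N^2(d+1)^{2L}/n$.

### 3.2 Assumptions

Fix $L\ge1$ and $\kappa\ge2$.

**Assumption 3.1.** The features $x_v$ are i.i.d. $N(0,I_r)$.

**Assumption 3.2.** The $h$ singular values of each $W_l^*$ lie in $[1/\kappa,\kappa]$, and $\|\mu_l^*\|_\infty\le\kappa$. For $l<L$ the rows of $W_l^*$ have unit length, which removes the scaling symmetry.

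**Assumption 3.3.** (i) Every node has at least $d^L/\kappa$ nodes at distance $L$ to which its shortest path is unique. (ii) Every ball of radius $2L$ induces a subgraph of spectral radius at most $\kappa\sqrt d$.

For large $d$ and suitable $\kappa=\kappa(L)$, Assumption 3.3 holds for all graphs of girth above $4L+1$ with degrees in $[d/2,d]$. It also holds with high probability for large random regular graphs, whose balls contain at most one cycle.

It allows many cycles as well. In the Cartesian product of $k$ triangles and a $2k$-regular graph of large girth, half of all edges lie in triangles. Paths in the last factor give (i). Condition (ii) holds because each node of a ball has only $O(L)$ neighbors that are not farther from the center.

## 4 THEORETICAL ANALYSIS

Below, $d_0,\beta_0,\rho,c,C,C_0$ depend only on $L$ and $\kappa$, while $C_d$ may also depend on $d$. Time counts real arithmetic operations and local graph accesses. All proofs are in Appendix B.

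### 4.1 Recovery

**Isolating a layer.** Take a node $u$ at distance $L-l$ from a labeled node. Many features at distance $L$ reach the label only through $H_u^l$. We show that, seen from these features, the layers above and below act almost linearly. Low-order moments then identify layer $l$ approximately.

**Removing the error.** At constant degree this leaves an error that more data cannot reduce. We remove it by a local iteration, using a low-order truncation of the Jacobian whose correlations with the labels can be estimated from sampled neighborhoods.

**Theorem 1 (Recovery from mini-batches).** *There is an absolute constant $a$ such that the following holds for all $L,\kappa$. Suppose Assumptions 3.1–3.3 hold, $d\ge d_0$, $\beta_0\le\beta\le d$ and $\epsilon\in(0,1)$. A randomized algorithm, given $T$ mini-batches of size $b$ with*
$$bT\ \ge\ C_d\,r^a+C\,(d/\beta)^{C}\,(r/\epsilon)^a,$$
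*runs in time $C_d(r/\epsilon)^a$. With probability at least $0.9$ it returns $\theta$ with $\mathcal L(\theta)\le\epsilon^2$ and, after permuting hidden units, $|\theta-\theta^*|\le\epsilon$.*

**Takeaway 4.1.** A constant fan-out size imposes no accuracy floor. It suffices to read $(\beta_0+1)^L$ feature vectors per label. The batch size enters only through $bT$.

### 4.2 Convergence

For $\hat\theta$ with unit rows in the hidden layers, define the convex set
$$\mathcal K=\{\theta:\ \operatorname{dist}(\theta,\hat\theta)\le C_0\rho,\ \ \langle W_{l,k},\hat W_{l,k}\rangle=1\text{ for all }l<L\text{ and all rows }k\}.$$
Gradients are computed by backpropagation through (1), including its means, with $\sigma'(0)=0$.

**Theorem 2 (Convergence of gradient training).** *Suppose Assumptions 3.1–3.3 hold, $d\ge d_0$ and $\operatorname{dist}(\hat\theta,\theta^*)\le\rho$. Run SGD on $\mathcal L$ from $\hat\theta$, projected onto $\mathcal K$, with fresh batches, full neighborhoods and learning rate $c/(1+d^{6L}r^2/b)$. Then $\mathbb E\mathcal L(\theta_T)\le\epsilon^2$ whenever*
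$$T\ge C\,(1+d^{6L}r^2/b)\log(2h/\epsilon).$$
*The first stage of the algorithm in Theorem 1 supplies such a $\hat\theta$, up to permuting hidden units.*

**Takeaway 4.2.** Gradient descent on the expected full-graph loss ($b=\infty$) needs $O(\log(2h/\epsilon))$ iterations, uniformly in the degree and the graph size.

### 4.3 Hardness at Small Degree

**Theorem 3 (Hardness).** *Assume that pseudorandom functions are computable by constant-depth, polynomial-size threshold circuits with polynomially bounded integer weights. Then there is a depth $L$ with the following property. Fix $d=0$ or $d\ge2$, and $\kappa\ge27\sqrt{d+1}$. On $d$-regular graphs of girth above $2L+1$, no $\operatorname{poly}(r,1/\epsilon)$-time algorithm achieves loss $\epsilon^2$ with probability $0.9$ under Assumptions 3.1–3.2. This holds even for orthogonal weights, full neighborhoods and arbitrary efficiently computable predictors.*

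The hypothesis follows from the decisional Diffie–Hellman assumption [15].

**Discussion 4.1: GNNs vs. DNNs.** Fix this $L$ and a large $\kappa$, and vary only the degree of a regular graph of large girth. Learning is hard at $d=0$, the DNN case, and for $2\le d\le\kappa^2/729-1$. It is polynomial for $d\ge d_0$. These graphs satisfy Assumption 3.3 when $d\ge3$ and $\kappa\ge2^L$, so $d_0$ must grow at least quadratically in $\kappa$.

**Discussion 4.2: the role of neighbors.** The hard networks switch units off permanently and hide a circuit at a tiny scale. Enough neighbors give every unit a Gaussian input component, which prevents this.

## 5 FUTURE WORK

**Constants.** We obtain $d_0$ and $\beta_0$ by limiting arguments. Explicit values would be very large, so the theorems do not recommend a practical fan-out size.

**Standard training.** Our initialization is spectral, and our sampled estimator differs from running the GNN on the sampled subgraph. Convergence of ordinary SGD from a random start remains open.

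**Other models.** We use Gaussian features, $h$-dimensional labels and, on irregular graphs, per-node centering. The proofs do not cover class labels or correlated features.

## 6 CONCLUSION

Message passing changes the computational complexity of learning deep ReLU networks. A class that is cryptographically hard without edges becomes recoverable in polynomial time at constant degree, and mini-batches of constant fan-out size retain this benefit.

## REFERENCES

[1] W. Hamilton, R. Ying, J. Leskovec. Inductive representation learning on large graphs. NeurIPS 2017.

[2] M. Liu, D. Zheng, J. Su, C. Wu. Full-graph vs. mini-batch training: Comprehensive analysis from a batch size and fan-out size perspective. Manuscript, 2025. See also arXiv:2601.22678.

[3] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.

[4] S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS 2022.

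[5] S. Zhang, M. Wang, S. Liu, P.-Y. Chen, J. Xiong. Fast learning of graph neural networks with guaranteed generalizability: One-hidden-layer case. ICML 2020.

[6] Q. Li, S. Zou, W. Zhong. Learning graph neural networks with approximate gradient descent. arXiv:2012.03429.

[7] P. Awasthi, A. Das, S. Gollapudi. A convergence analysis of gradient descent on graph neural networks. NeurIPS 2021.

[8] S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS 2021.

[9] S. Oymak, M. Soltanolkotabi. Learning a deep convolutional neural network via tensor decomposition. Information and Inference, 2021.

[10] J. Bruna. The multiscale single-index model: A stylized model for hierarchical feature learning. arXiv:2607.03347.

[11] Y. Ren, Y. Dandi, F. Krzakala, J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.

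[12] C. Fiedler, M. Fornasier, T. Klock, M. Rauchensteiner. Stable recovery of entangled weights. arXiv:2101.07150.

[13] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity. arXiv:1506.08473.

[14] I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. Publ. Math. IHÉS, 1999.

[15] M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. JACM, 2004.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.

[18] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.

[19] D. Horvitz, D. Thompson. A generalization of sampling without replacement from a finite universe. JASA, 1952.

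## A NOTATIONS

We argue along an arbitrary sequence of instances with $L,\kappa$ fixed and $d\to\infty$. The graph, $h$, $r$ and the teacher vary arbitrarily, and $O,o,c,C$ refer to this sequence. Nodes, channels and unit vectors may be chosen freely in each instance, so estimates are uniform in these choices. Thresholds such as $d_0$ then exist, since otherwise counterexamples would form a sequence. We drop the star from the teacher's weights.

| Symbol or term | Meaning |
|---|---|
| $\lVert f\rVert$ | $(\mathbb E\lvert f\rvert^2)^{1/2}$ |
| $D_u^l$, $P_u^l$ | gate matrix $\operatorname{diag}(1[Z^l_{u,k}>0])$ and its mean |
| $f^{=j},f^{\le m},f^{>m}$ | projections by Hermite degree in $X$ |
| field of radius $l$ | family $(f_u)$, with $f_u$ a function of the features within distance $l$ of $u$ |
| $\lVert f\rVert_{\rm av}$, $\mathcal Bf$ | $(\frac1n\sum_u\lVert f_u\rVert^2)^{1/2}$ and $B(f-\mathbb Ef)$ |
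| well conditioned | has $h$ rows and $h$ singular values in $[c,C]$ |

Matrix errors are in operator norm unless stated otherwise. We use the following standard Gaussian facts [16]:

- Integration by parts.
- The identity $\|\nabla f\|^2=\sum_jj\|f^{=j}\|^2$.
- The Poincaré inequality $\operatorname{Var}f\le\|\nabla f\|^2$, also applied conditionally.
- Hypercontractivity: $\mathbb E(f^{\le m})^4\le9^m\|f\|^4$ for scalar $f$.

## B PROOFS FROM SECTION 4

### B.1 Stability and Decoupling

Call nodes $u,u'$ *separated* if $(B^t)_{uu'}\le d^{-1/4}$ for $0\le t\le2L$.

**Lemma 1.**

*(a) The nonzero entries of $B$ are $\Theta(d^{-1/2})$. If $\phi$ is supported in a ball of radius $2L-1$, then $|B\phi|\le C|\phi|$.*

*(b) $\|\nabla_{x_w}Z_u^l\|_{\rm op}\le C(B^l)_{uw}$. Hence $Z_u^l$ and $H_u^l$ are $C$-Lipschitz in $X$, and their coordinates have bounded fourth moments.*

*(c) Each node is separated from all but $O(\sqrt d)$ nodes.*

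*(d) $\|\mathcal Bf\|_{\rm av}\le C\|f\|_{\rm av}$ for fields of radius below $L$.*

*Proof.* Assumption 3.3(i) forces all degrees to be at least $d/\kappa$. With (ii) this gives (a), and thus $|B^te_u|\le C$ for $t\le2L$. Part (c) follows, and so does (b) by the chain rule and Gaussian concentration.

For (d), expand $f_u$ in the Hermite basis. A nonconstant basis element involves some node $w$. Its coefficient, as a function of $u$, is therefore supported within distance $L-1$ of $w$. Apply (a) to each coefficient. ∎

A random vector $f$ is *stable* if $\|f\|=O(1)$ and $\lim_{m\to\infty}\limsup\|f^{>m}\|=0$. A field is stable if $n^{-1/2}(f_u)_u$ is.

Layer $l$ is *spread* if $\Pr(|Z^l_{u,k}|\le\eta)\le C\eta+o(1)$ for each fixed $\eta>0$. In a spread layer, an $o(1)$ perturbation of $Z^l_{u,k}$ in $L^2$ changes its gate with probability $o(1)$.

**Lemma 2.**

*(a) Let $f$ be stable and $\eta>0$. There is $\delta>0$ such that $\limsup\|Ff\|\le\eta$ for every random diagonal $F$ with $|F_{ii}|\le1$ and $\limsup\max_i\mathbb E|F_{ii}|\le\delta$.*

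*(b) If $\|f\|+\|\nabla f\|=O(1)$, then $f$ is stable. Stability is preserved by sums, by deterministic matrices of bounded norm, by $\mathcal B$ on fields of radius below $L$, and by diagonal matrices of gates from spread layers.*

*Proof.* Cauchy–Schwarz and hypercontractivity in each coordinate give
$$\|Ff\|\le\|f^{>m}\|+3^{m/2}\max_i(\mathbb E|F_{ii}|)^{1/4}\|f\|,$$
which proves (a).

For (b), we have $\|f^{>m}\|^2\le\|\nabla f\|^2/m$, and the listed linear maps commute with degree projections. It remains to treat gates. Let $X'$ be a copy of $X$ with correlation $1-t$. Then
$$\|f(X)-f(X')\|^2=2\sum_j\big(1-(1-t)^j\big)\|f^{=j}\|^2.$$
So a bounded $f$ is stable exactly when the limsup of this quantity vanishes as $t\to0$. For $f=Z^l_{u,k}$ the quantity is at most $Ct$. Each gate therefore differs between $X$ and $X'$ with probability at most $Ct^{1/3}+o(1)$. Now apply (a) to the last term of
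$$\|(Df)(X)-(Df)(X')\|\le\|f(X)-f(X')\|+\|(D(X)-D(X'))f(X)\|.\qquad∎$$

A random matrix $\mathcal E$ is *negligible* if $\|\mathcal Ea\|=o(1)$ and $\|\mathcal E^\top a'\|=o(1)$ for all deterministic unit vectors $a,a'$. Its conditional expectations are then negligible too.

**Lemma 3 (Decoupling).** *Let $u_i$ be $O(1)$ pairwise separated nodes, and let $l_i$ be spread layers. There is a partition $(\mathcal V_i)$ of all nodes with*
$$\sum_{w\notin\mathcal V_i}(B^{l_i})_{u_iw}^2=o(1).\tag{2}$$
*For any such partition, let $\tilde D_i$ be the gate matrix of $\mathbb E[Z^{l_i}_{u_i}\mid x_{\mathcal V_i}]$. These matrices are independent and have means $P^{l_i}_{u_i}+o(1)$.*

*In any product of $O(1)$ factors, each either some $D^{l_i}_{u_i}$ or a bounded deterministic matrix, replacing the gates by the $\tilde D_i$ causes a negligible change.*

*Proof.* Assign $w$ to an index maximizing $(B^{l_i})_{u_iw}$. The sum in (2) is then at most $\sum_{j\ne i}(B^{l_i+l_j})_{u_iu_j}=o(1)$.

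By Lemma 1(b) and Poincaré, conditioning changes each coordinate of $Z^{l_i}_{u_i}$ by $o(1)$. So it changes each gate with probability $o(1)$.

Apply the product, or its transpose, to a unit vector. Telescope so that the factors between the vector and $D^{l_i}_{u_i}-\tilde D_i$ are the original ones. They produce a stable vector, and Lemma 2(a) applies. ∎

### B.2 Isolating a Layer

An *$l$-fan at $u$* is a set $\Gamma$ of at least $cd^l$ nodes at distance $l$ from $u$, each with a unique shortest path from $u$. Taking prefixes in Assumption 3.3(i) gives an $l$-fan at every node for every $l\le L$.

For $w\in\Gamma$ with path $u,u_{l-1},\dots,u_1,w$, we have
$$\nabla_{x_w}Z_u^l=\pi_wG_w,\qquad \pi_w=(B^l)_{uw}=\Theta(d^{-l/2}),\qquad G_w=W_lD^{l-1}_{u_{l-1}}W_{l-1}\cdots D^1_{u_1}W_1.$$
Let $U_w$ be $G_w$ with each gate replaced by its mean, and let $U=[\pi_wU_w]_{w\in\Gamma}$.

A *probe* is $\xi=K^\top x_\Gamma\sim N(0,I_h)$, where $K$ has orthonormal columns, its blocks satisfy $\|K_w\|_{\rm op}=O(d^{-l/2})$, and $R=UK$ is well conditioned. Derivatives in $\xi$ hold the orthogonal complement of $X$ fixed. We write $R_k$ for the rows of $R$.

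We use two counting facts.

**(F1)** Let $\Gamma_{u'}$ be the part of $\Gamma$ reached through the neighbor $u'$. Since $|\Gamma_{u'}|\le d^{l-1}$, it is an $(l-1)$-fan for at least $cd$ neighbors $u'$.

**(F2)** Fix $O(1)$ nodes. For all but an $O(d^{-1/2})$ fraction of pairs in $\Gamma^2$, the interior nodes of the two paths are separated from each other and from the fixed nodes. Indeed, Lemma 1(c) excludes only $O(\sqrt d)$ choices at each step.

**Lemma 4.** *For every $l\le L$ and every $l$-fan at $u$:*

*(a) $U$ is well conditioned, and a probe exists.*

*(b) For every probe, $\partial_\xi Z_u^l-R$ is negligible. If $\xi'$ is the projection of $\xi$ onto a subspace of dimension at most two, and $\zeta$ is $Z^l_u$ with $\xi'$ integrated out, then*
$$\|Z_u^l-\zeta-R\xi'\|=o(1).\tag{3}$$

*(c) Layer $l$ is spread, and $\liminf\Pr(Z^l_{u,k}\in I)>0$ for every fixed interval $I$ of positive length. In particular, $P_u^l$ is well conditioned.*

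*Proof.* We use induction on $l$.

(a) By (c) for lower layers, each $U_w$ is well conditioned. Hence so is $UU^\top=\sum_w\pi_w^2U_wU_w^\top$. Take $K=U^\top(UU^\top)^{-1/2}$.

(b) The matrix $\mathcal E=\partial_\xi Z_u^l-R$ is the average of the bounded matrices $\mathcal E_w=|\Gamma|\pi_w(G_w-U_w)K_w$. For the pairs in (F2), Lemma 3 lets us treat all gates as independent. So $\mathbb E\mathcal E_w^\top\mathcal E_{w'}$ and $\mathbb E\mathcal E_w\mathcal E_{w'}^\top$ are $o(1)$. Averaging over pairs shows that $\mathcal E$ is negligible. Poincaré in $\xi'$ gives (3).

(c) Apply (3) to the span of $R_k$. Up to $o(1)$, $Z^l_{u,k}$ equals $\zeta_k+|R_k|\tau$, where $\tau\sim N(0,1)$ is independent of $\zeta_k$ and $\|\zeta_k\|\le C$. The density of this sum is bounded above, and bounded below on each fixed bounded interval. ∎

Fix a node $v=v_L$. By (F1) and Lemma 1(c), we can greedily choose a path $v_L,\dots,v_1$ of pairwise separated nodes such that each $\Gamma_l$ is an $l$-fan at $v_l$. Here $\Gamma_l$ consists of the nodes at distance $L$ from $v$ whose shortest path from $v$ is unique and passes through $v_l$. Put
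$$D_l=D^l_{v_l},\quad P_l=\mathbb ED_l,\quad A_l=P_LW_L\cdots P_{l+1}W_{l+1},\quad A_L=I,\quad Y=y_v/(B^{L-l})_{vv_l}.$$

**Lemma 5.** *For the fan $\Gamma_l$, the matrix $M=\mathbb E[Yx_{\Gamma_l}^\top]$ has blocks of norm $O(d^{-l/2})$, and $M=A_lP_lU+o(1)$. For every probe,*
$$\mathbb E[\partial_\xi Y\mid\xi]-A_l\,\mathbb E[D_l\mid\xi]\,R\quad\text{is negligible.}\tag{4}$$

*Proof.* Let $G'=D_LW_L\cdots D_{l+1}W_{l+1}$. Exactly one walk of length $L$ joins $v$ to $w\in\Gamma_l$, so $\nabla_{x_w}Y=\pi_wG'D_lG_w$. Its mean is the block $M_w$. By (F2) and Lemma 3, $M_w=\pi_w(A_lP_lU_w+o(1))$ for all but an $o(1)$ fraction of $w$. Summing squared block norms proves the claim about $M$.

Next, $\partial_\xi Y=G'D_l(R+\mathcal E)$. The pair argument of Lemma 4(b), with $v_L,\dots,v_l$ as the fixed nodes, shows that $G'D_l\mathcal E$ is negligible.

Apply Lemma 3 to $D_L,\dots,D_l$, moving $\Gamma_l$ into the part assigned to $v_l$. This preserves (2), because $\sum_{w\in\Gamma_l}(B^j)_{v_jw}^2=O(1/d)$ for $j>l$. The decoupled $G'$ is now independent of $(\tilde D_l,\xi)$ and has mean $A_l+o(1)$. This gives (4). ∎

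### B.3 Initialization

**Lemma 6 (Continuity).** *Let primes refer to a network at distance $o(1)$ from the teacher. For every node $u$ and unit vector $a$, the variances of $\langle a,Z^l_u-Z'^l_u\rangle$ and $\langle a,H^l_u-H'^l_u\rangle$ are $o(1)$. Moreover $\|Z^l_{u,k}-Z'^l_{u,k}\|=o(1)$, so corresponding gates agree with probability $1-o(1)$.*

*Proof.* Use induction on $l$, and restrict $B$ to the ball of radius $L$ around $u$. The gradient of $\langle a,Z^l_u\rangle$ is
$$(e_u\otimes a)^\top(B\otimes W_l)D^{l-1}\cdots D^1(B\otimes W_1),$$
where $D^j$ collects the gates of layer $j$.

Telescope the difference of the two gradients, keeping unprimed factors on the left. Each term contains either $W_j-W_j'$ or a stable row vector times $D^j-D'^j$, and the remaining factors are bounded. So each term is $o(1)$ in $L^2$, and Poincaré bounds the variance.

The coordinate means differ by $\mu_{l,k}-\mu'_{l,k}=o(1)$, which gives the last assertion. Repeating the argument with the extra left factor $D^l$ handles $H^l$. ∎

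For a 3-tensor, let $\|\cdot\|_*$ be the largest Frobenius norm of its contraction with a unit vector in one mode. Applying a matrix in one mode multiplies this norm by at most the operator norm of the matrix. Also $\|\sum_ke_k^{\otimes3}\|_*=1$.

We use [17, Theorem 1.1]. Given a symmetric tensor within $\eta$ of $\sum_ko_k^{\otimes3}$ in $\|\cdot\|_*$, with the $o_k$ orthonormal, a randomized polynomial-time algorithm returns a set within Hausdorff distance $O(\sqrt\eta)$ of $\{o_k\}$. Its failure probability can be reduced by repetition.

**Lemma 7.** *Let $S\in\mathbb R^{h\times h}$ be well conditioned, with rows $S_k$. Suppose we are given $\mathcal N$ with*
$$\Big\|\mathcal N-\sum_k(S^{-1}e_k)\otimes S_k\otimes S_k\Big\|_*=o(1).$$
*Then in polynomial time we can find $S$, up to a row permutation, with operator-norm error $o(1)$.*

*Proof.* Contracting the last mode with $a$ gives $\mathcal N(a)=S^{-1}\operatorname{diag}(Sa)S$, up to Frobenius error $o(|a|)$. So the matrix $\Sigma_{ij}=\operatorname{tr}(\mathcal N(e_i)\mathcal N(e_j))$ equals $S^\top S+o(1)$.

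Apply $\Sigma^{1/2},\Sigma^{-1/2},\Sigma^{-1/2}$ to the three modes and symmetrize. The result is $\sum_ko_k^{\otimes3}+E$, where the $o_k$ are the rows of the orthogonal matrix $S(S^\top S)^{-1/2}$ and $\eta=\|E\|_*=o(1)$. After normalizing and discarding near-duplicates, [17] gives unit vectors with $\delta=\max_k|\hat o_k-o_k|=o(1)$.

To control the operator norm, apply the power iteration [18]: contract the tensor twice with $\hat o_k$ and normalize. In the basis $(o_k)$, let $I+\Delta$ have columns $\hat o_k$. Before normalization, the new matrix is
$$I+2\operatorname{diag}(\Delta)+\Delta\circ\Delta+[E(\cdot,\hat o_k,\hat o_k)]_k,$$
where $\circ$ is the entrywise product.

Schur's inequality for Gram matrices gives $\|[z_k\otimes z_k]_k\|_{\rm op}\le\max_k|z_k|\cdot\|[z_k]_k\|_{\rm op}$. So the last two terms have norms at most $\delta\|\Delta\|_{\rm op}$ and $\eta(1+\|\Delta\|_{\rm op})$. After normalization,
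$$\delta_{\rm new}\le C(\delta^2+\eta),\qquad \|\Delta_{\rm new}\|_{\rm op}\le C(\delta+\eta)(1+\|\Delta\|_{\rm op}).$$
Initially $\|\Delta\|_{\rm op}\le\sqrt h$, so $O(\log 2h)$ rounds make it $o(1)$. Output the matrix with rows $\Sigma^{1/2}\hat o_k$. ∎

**Lemma 8 (Initialization).** *For each $\rho>0$ there are $m,d_0$ such that the following holds for $d\ge d_0$ and any node $v$. Suppose we can obtain $\mathbb E[y_{v,k}\psi]$ to accuracy $d^{-2L}r^{-2}$ for unit-norm polynomials $\psi$ of degree at most $m$ in the features of the receptive field.*

*Then in time $C_dr^{O(1)}$, with an absolute exponent, we can find $\hat\theta$ with unit hidden rows. With probability $0.99$ it satisfies $\operatorname{dist}(\hat\theta,\theta^*)\le\rho$, up to permuting hidden units.*

*Proof.* Carry out Steps 1–3 for each $l$. The stated accuracy makes all estimation errors $o(1)$, and block errors in $M$ are $o(d^{-l/2})$. Let $p_k$ and $D_{l,k}$ be the diagonal entries of $P_l$ and $D_l$.

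*Step 1: a probe.* From the estimate $\hat M$, form $\bar M=(\hat M\hat M^\top)^{1/2}$ and $K=\hat M^\top\bar M^{-1}$. Lemma 5 gives $\bar M=A_lP_lR+o(1)$, so $K$ defines a probe.

*Step 2: the directions.* Consider
$$\mathcal T=\mathbb E[Y\otimes(\xi\xi^\top-I)]=\mathbb E[\partial_\xi Y\otimes\xi].$$
Let $q_k=\mathbb E[D_{l,k}\xi]$. For a unit $a\perp R_k$, applying (3) to $\operatorname{span}(R_k,a)$ gives $\langle q_k,a\rangle=o(1)$. The component of $q_k$ along $R_k$ is $\mathbb E\varphi(\zeta_k/|R_k|)+o(1)$, where $\varphi$ is the standard normal density. Hence $q_k=\gamma_kR_k+o(1)$ with $\gamma_k\in[c,C]$. We claim that
$$\Big\|\mathcal T-\sum_k\gamma_k(A_le_k)\otimes R_k\otimes R_k\Big\|_*=o(1).$$

The negligible term in (4) contributes $o(1)$ to contractions in the first two modes, by Bessel's inequality. Replacing $q_k$ by $\gamma_kR_k$ contributes at most $C\max_k|q_k-\gamma_kR_k|$ to them. The third mode follows because the total difference is symmetric in its last two modes.

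Apply $\bar M^{-1}$ to the last two modes. Since $R\bar M^{-1}=(A_lP_l)^{-1}+o(1)$, we obtain the input of Lemma 7 for
$$S^{(l)}=\Lambda_lA_l^{-1},\qquad \Lambda_l=\operatorname{diag}(\gamma_k/p_k^2).$$
For $l<L$ we thus get $\hat S=S^{(l)}+o(1)$ after relabeling the teacher's units. For $l=L$, use $\hat S=S^{(L)}=\Lambda_L=I$ instead.

*Step 3: activation probabilities.* Row $k$ of $\hat S\bar M$ has length $\Lambda_{l,k}p_k|R_k|+o(1)$ and direction $n_k=R_k/|R_k|+o(1)$. Put $\tau=\langle n_k,\xi\rangle$. For a fixed polynomial $q$, integration by parts and (4) give
$$\mathbb E\big[(\hat SY)_k\,(\tau q(\tau)-q'(\tau))\big]=\Lambda_{l,k}|R_k|\,\mathbb E[D_{l,k}\,q(\tau)]+o(1).$$

By (3) and Chebyshev's inequality, $\Pr(D_{l,k}=0\mid\tau>t)\le C/t^2+o(1)$. Choose $t$ large, and choose $q$ close in $L^2$ to $1[\tau>t]/\Pr(\tau>t)$. The ratio of the row length to the displayed moment then estimates $p_k$ within $\eta+o(1)$, for any prescribed $\eta>0$. The degree $m=\deg q+1$ depends only on $\eta,L,\kappa$.

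*Step 4: parameters.* Suppose first that all these estimates have error $o(1)$. For $l=1$ we have $U_w=W_1$, so $\sum_w\pi_wM_w/\sum_w\pi_w^2=A_0+o(1)$. For $l=1,2,\dots$, use
$$S^{(l)}A_{l-1}=\Lambda_lP_lW_l.$$
If $l<L$, the row directions give $W_l$ and the row lengths give $\Lambda_lP_l$. We then know $\Lambda_l$ and $A_l=(S^{(l)})^{-1}\Lambda_l$. Finally $W_L=P_L^{-1}A_{L-1}$. All these operations preserve $o(1)$ operator-norm errors.

Biases are found in increasing order of $l$. Simulate the estimated network's pre-activation at $v_l$ without its bias. By Lemma 6, coordinate $k$ equals $Z^l_{v_l,k}-\mu_{l,k}+o(1)$ in $L^2$. Let $-\hat\mu_{l,k}$ be its empirical $(1-\hat p_k)$-quantile from $dr$ draws. By Lemma 4(c), the fixed intervals on either side of $0$ have mass bounded below under $Z^l_{v_l,k}$. Hoeffding's inequality and a union bound then give $\max_k|\hat\mu_{l,k}-\mu_{l,k}|=o(1)$ with probability $1-o(1)$.

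Thus the output error vanishes as $\eta\to0$ and $d\to\infty$. A sufficiently small fixed $\eta$, followed by a sufficiently large $d_0$, gives error at most $\rho$. ∎

### B.4 Convergence

For a parameter direction $V=(V_l,\dot\mu_l)_l$, define $JV=\dot H^L$ by
$$\dot H^0=0,\qquad \dot Z^l=V_l\mathcal BH^{l-1}+W_l\mathcal B\dot H^{l-1}+\dot\mu_l,\qquad\dot H^l=D^l\dot Z^l.\tag{5}$$
Write $J_{\theta'}$ for the same operator at $\theta'$. Lemmas 1–6 and the next two lemmas do not use the unit-row normalization.

**Lemma 9.** *For $|V|\le1$, the fields $\dot Z^l,\dot H^l$ are stable. Let $\theta'$ be at distance $o(1)$ from the teacher. In (5), replace any of $W_l,H^l$ by $W'_l,H'^l$. Replace $D^l$ by any diagonal field $D'^l$ of radius $l$ with entries in $[0,1]$ and $\max_{u,k}\mathbb E|D'^l_{u,k}-D^l_{u,k}|=o(1)$. Then $JV$ changes by $o(1)$ in $\|\cdot\|_{\rm av}$.*

*Proof.* Apply Lemma 1(b) to each row of $V_l$. The field $V_l(H^{l-1}-\mathbb EH^{l-1})$ and its gradient have norm at most $C|V_l|$, so Lemma 2(b) gives stability by induction.

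Lemmas 1(d) and 6 give $\|V_l\mathcal B(H^{l-1}-H'^{l-1})\|_{\rm av}=o(1)$. The second claim follows by induction from
$$\dot H'-\dot H=D'(\dot Z'-\dot Z)+(D'-D)\dot Z$$
and Lemma 2(a). ∎

**Lemma 10 (Nondegeneracy).** *For $l<L$, let $\hat W_{l,k}$ be unit vectors with $\langle W_{l,k},\hat W_{l,k}\rangle=1$. If $\langle V_{l,k},\hat W_{l,k}\rangle=0$ for all such $l,k$, then $\|JV\|_{\rm av}\ge c|V|$.*

*Proof.* Suppose that $|V|=1$ and $\|JV\|_{\rm av}\to0$.

*Typical nodes.* Write $\dot Z^l=\mathcal Bf^l+\dot\mu_l$, where $f^l$ is a stable field of radius $l-1$. Let $\phi_{l,k,\alpha}(u)$ be the length of the Hermite coefficient with index $\alpha$ of $\nabla(f^l_{u,k})^{\le m}$. Define
$$e_m(u)=\sum_l\|(\dot Z_u^l)^{>m}\|^2+\sum_{l,k}\sum_{\alpha\ne0}\Big(\frac1d\sum_{u'\sim u}\phi_{l,k,\alpha}(u')\Big)^2.$$
As in Lemma 1(d), the second sum has node average $O(m/d)$. So we can choose $m_i\ge1$ such that $e_{m_i}$ eventually has average at most $4^{-i}$. Put
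$$\omega(u)=\sum_l\|\dot Z^l_u\|^2+\sum_i2^ie_{m_i}(u),\qquad\omega_l=\sum_{t=0}^l(\mathbf A/d)^t\omega,$$
where $i$ ranges over the indices for which that bound holds in the current instance. Each $\omega_l$ has average $O(1)$. If $\omega(u)=O(1)$, then $\limsup e_{m_i}(u)=O(2^{-i})$, and each $\dot Z_u^l$ is stable.

Write $[f]_\Gamma=\|f-\mathbb E[f\mid x_{\Gamma^c}]\|$. We prove the following by induction on $l\ge1$.

*Claim. Suppose $\omega_l(u)=O(1)$, $\Gamma$ is an $l$-fan at $u$, and $F$ is a deterministic matrix with $|F|=O(1)$, where $F=0$ if $l=L$. If $[FH_u^l+\dot H_u^l]_\Gamma\to0$, then $|F|\to0$ and $|V_j|+|\dot\mu_j|\to0$ for all $j\le l$.*

By Markov's inequality, some node satisfies the hypotheses for $l=L$. So the claim contradicts $|V|=1$.

To prove it, drop the indices $u,l$ from $Z,H,D$ and fix a probe. Choose unit vectors $n_k$ with $Rn_k=\lambda_ke_k$ and $\lambda_k\in[c,C]$. Let $\tau_k=\langle n_k,\xi\rangle$, let $\mathbb E_k$ integrate out $\tau_k$, and put $Q_k=1-\mathbb E_k$. Note that $\|Q_kf\|\le[f]_\Gamma$.

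*Step 1: separate the channels.* Lemma 4(b) gives $\|\partial_{\tau_k}Z-\lambda_ke_k\|=o(1)$. By Poincaré, $\|Q_k\sum_{j\ne k}F_{kj}H_j\|=o(1)\,|F_k|$. Hence
$$\sum_k\|Q_k(F_{kk}H_k+D_k\dot Z_k)\|^2\to0.\tag{6}$$
Also $Z_k=\zeta_k+\lambda_k\tau_k+o(1)$, with $\zeta_k=\mathbb E_kZ_k$.

*Step 2: the tangent is almost affine in $\tau_k$.* Among the features in $\Gamma$, $f^l_{u'}$ depends only on those in $\Gamma_{u'}$, and $f^l_u$ depends on none. The restriction of $Kn_k$ to $\Gamma_{u'}$ has length $O(d^{-1/2})$, and $B_{uu'}=O(d^{-1/2})$. Therefore
$$\sum_k\operatorname{Var}(\partial_{\tau_k}\dot Z_k^{\le m})\le Ce_m(u).$$
With $t_k=\mathbb E[\dot Z_k\tau_k]$, Poincaré gives $\sum_k\|Q_k(\dot Z_k-t_k\tau_k)\|^2\le Ce_m(u)$ for every $m\ge1$. So this sum tends to zero.

Put $\Sigma=\operatorname{diag}(t_k/\lambda_k)$ and $g=\dot Z-\Sigma Z$. Then $|\Sigma|=O(1)$, $g$ is stable, and $\sum_k\|Q_kg_k\|^2\to0$.

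*Step 3: a jump cannot cancel a kink.* With $a_k=F_{kk}+\Sigma_{kk}$, the expression inside $Q_k$ in (6) is $a_k\sigma(Z_k)+D_kg_k$. By Steps 1–2 and Lemma 2(a), we may replace it by
$$a_k\,\sigma(\zeta_k+\lambda_k\tau_k)+1[\zeta_k+\lambda_k\tau_k>0]\;\mathbb E_kg_k.$$
Its variance over $\tau_k$ is a positive definite quadratic form in $(a_k,\mathbb E_kg_k)$. By compactness, the form is uniformly positive for $|\zeta_k|\le t$. Thus for every fixed $t$,
$$\sum_k\mathbb E\big[(a_k^2+(\mathbb E_kg_k)^2)\,1[|\zeta_k|\le t]\big]\to0.$$
Since $\Pr(|\zeta_k|>t)\le C/t^2$, Lemma 2(a) yields $|a|\to0$ and $\|g\|\to0$.

*Step 4: descend.* Let $f=(V_l-\Sigma W_l)H^{l-1}+W_l\dot H^{l-1}$. Then $g=(\mathcal Bf)_u+\dot\mu_l-\Sigma\mu_l$. Taking means gives $|\dot\mu_l-\Sigma\mu_l|\to0$. Conditional independence of the branches gives
$$\sum_{u'\sim u}B_{uu'}^2[f_{u'}]^2_{\Gamma_{u'}}=[g]_\Gamma^2\to0.$$
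By (F1) and Markov's inequality, some neighbor $u'$ has a fan $\Gamma_{u'}$, $\omega_{l-1}(u')=O(1)$ and $[f_{u'}]_{\Gamma_{u'}}\to0$.

If $l=1$, this last quantity is $|V_1-\Sigma W_1|$. Otherwise apply the claim at $u'$ with the matrix $W_l^{-1}(V_l-\Sigma W_l)$. In both cases $|V_l-\Sigma W_l|\to0$, and the lower layers of $V$ vanish.

For $l<L$, pairing row $k$ with $\hat W_{l,k}$ shows that $|\Sigma|\to0$. For $l=L$, we have $\Sigma=\operatorname{diag}(a)$, with the same conclusion. So $V_l$, $\dot\mu_l$ and $\dot Z=g+\Sigma Z$ vanish, and $[FH]_\Gamma\to0$.

Finally, Bessel's inequality gives $|F\,\mathbb E[H\xi^\top]|\le[FH]_\Gamma$. The matrix $\mathbb E[H\xi^\top]=P_u^lR+o(1)$ is well conditioned, so $|F|\to0$. ∎

**Proof of Theorem 2.** Rescale the teacher's hidden units, layer by layer, so that $\langle W_{l,k},\hat W_{l,k}\rangle=1$. The factors are $1+O(\rho)$. We obtain $\theta^\circ\in\mathcal K$, for suitable $C_0$, computing the same function. Let $J=J_{\theta^\circ}$, take $\theta\in\mathcal K$, and put $V=\theta-\theta^\circ$.

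The difference of the two networks satisfies (5), with $W_l$ taken from $\theta$ and gates replaced by secant slopes of $\sigma$. These slopes lie in $[0,1]$ and equal the teacher's gates whenever the two networks' gates agree. As $\rho\to0$ and $d\to\infty$, Lemmas 6 and 9 therefore give
$$\|f_\theta-y-JV\|_{\rm av}=o(|V|),\qquad\|J_\theta-J\|_{\rm op}=o(1).\tag{7}$$
With Lemma 10, we can fix $\rho,d_0$ so that the expected gradient $g=J_\theta^*(f_\theta-y)$ satisfies
$$\langle g,V\rangle\ge c|V|^2,\qquad|g|\le C|V|,\qquad\mathcal L(\theta)\le C|V|^2.\tag{8}$$

For one example, let $\chi=\sum_w(|x_w|+\sqrt r)$, summed over its receptive field. Then $\mathbb E\chi\le2\chi$ and $\mathbb E\chi^4\le Cd^{4L}r^2$. Row sums of $B$ are $O(\sqrt d)$. Induction in (1) and (5) bounds the operator norm of the example's Jacobian by $Cd^{L/2}\chi$, and its residual by $Cd^{L/2}\chi|V|$. Its gradient thus has second moment at most $Cd^{6L}r^2|V|^2$.

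Projection onto $\mathcal K$ does not increase the distance to $\theta^\circ$. A step of size $\eta$ therefore multiplies $\mathbb E|V|^2$ by at most
$$1-2c\eta+C\eta^2(1+d^{6L}r^2/b).$$
Initially $|V|^2\le Ch$, and the iteration bound follows. The initialization is supplied in the next subsection. ∎

### B.5 Neighbor Sampling

Let $\psi=\sum_{\mathcal S}\psi_{\mathcal S}$ be the Hoeffding decomposition of a function of the independent vectors $x_w$ [16]. Its orthogonal components are
$$\psi_{\mathcal S}=\sum_{\mathcal S'\subseteq\mathcal S}(-1)^{|\mathcal S\setminus\mathcal S'|}\,\mathbb E[\psi\mid x_{\mathcal S'}].$$
Let $\Pi_m$ keep the components with $|\mathcal S|\le m$. It fixes polynomials of degree at most $m$, so $\|\psi-\Pi_m\psi\|\le\|\psi^{>m}\|$.

**Lemma 11.** *Let $2m\le\beta\le d$, and let the labeled node $v$ have any distribution independent of $X$. Let $\psi$ be a scalar field of radius $L$ with $\mathbb E\psi_v^2\le1$. Then $\mathbb E[y_{v,k}\Pi_m\psi_v]$ can be estimated within $\delta$, with failure probability $\delta'$, from $C(2d/\beta)^{mL}/(\delta^4\delta')$ examples. Each example needs $d^{O(mL)}$ evaluations of $\psi_v$.*

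*Proof.* Fix a breadth-first tree of the receptive field. Call a node *seen* if its tree path was sampled. A set $\mathcal S$ of at most $m$ nodes uses at most $mL$ tree edges, and at most $m$ of them leave any one node. It is therefore seen with a known probability $\pi(\mathcal S)\ge(\beta/2d)^{mL}$.

Use the Horvitz–Thompson estimator [19],
$$\hat\psi=\sum_{\mathcal S\text{ seen},\ |\mathcal S|\le m}\psi_{v,\mathcal S}/\pi(\mathcal S).$$
Its mean over the neighbor sampling is $\Pi_m\psi_v$. By orthogonality, $\mathbb E\hat\psi^2\le(2d/\beta)^{mL}$.

Estimate each conditional expectation by filling the other features with fresh Gaussians. This is unbiased, and $d^{O(mL)}$ draws add at most $1$ to the second moment.

Finally, truncate $y_{v,k}$ at $C/\delta$. Its fourth moment is bounded, so the target changes by at most $\delta/2$. Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 1.**

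*First stage.* The number of isomorphism types of rooted, $B$-weighted receptive fields is bounded in terms of $d$ and $L$. Among $C_dr^{O(1)}$ examples, some type therefore occurs often enough to answer all requests of Lemma 8 through Lemma 11, with fresh examples for each request. Identify these receptive fields with one representative. With probability $0.97$ we obtain $\hat\theta$ within any prescribed constant distance $\rho$.

*Second stage.* Let $\tilde J$ be (5) at $\hat\theta$, with the Lipschitz gates $\min(1,\sigma(d\hat Z))$. Lemmas 4(c), 6 and 9 give $\|\tilde J-J\|_{\rm op}\to0$ as $\rho\to0$ and $d\to\infty$. Stability of $JV$ for every sequence of unit $V$ gives $\|(1-\Pi_m)J\|_{\rm op}\to0$ as $m,d\to\infty$.

We can thus fix $\rho,m,d_0$ so that $\Psi=\Pi_m\tilde J$ is as close to $J$ as we wish. By (7) and Lemma 10, (8) then holds for $g=\Psi^*(f_\theta-y)$. Take $m$ large enough for the first stage too, and set $\beta_0=2m$. For a suitable constant $\eta$, the map
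$$\theta\mapsto\operatorname{Proj}_{\mathcal K}\big(\theta-\eta(\Psi^*f_\theta-\Psi^*y)\big)$$
shrinks $|\theta-\theta^\circ|$ by a constant factor. If each step has additive error at most $\epsilon'$, then $O(\log(2h/\epsilon'))$ steps reach distance $O(\epsilon')$.

Each of the $O(r^2)$ coordinates of $\Psi^*y$ is a sum of $h$ quantities covered by Lemma 11, because $\|\tilde J\|_{\rm op}\le C$. We estimate this vector once, from $C(d/\beta)^C(r/\epsilon')^{O(1)}$ examples. The vector $\Psi^*f_\theta$ needs no labels and is estimated in the same way from simulated examples.

The means in (1) and (5) are also simulated, layer by layer, within one receptive field. The gates of $\tilde J$ are Lipschitz, so errors $\delta$ in these means change $f_\theta$ and each column of $\tilde J$ by at most $C_d\,r\delta$ in $L^2$. Inverse-polynomial accuracy therefore suffices. Projection onto $\mathcal K$ is a semidefinite program of polynomial size. All exponents of $r$ and $1/\epsilon'$ are absolute, and the total failure probability can be kept below $0.1$.

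Finally, rescale the hidden units to have unit rows. This preserves the function, is $C$-Lipschitz near $\theta^\circ$, and sends $\theta^\circ$ to $\theta^*$. Take $\epsilon'=c\epsilon$. ∎

### B.6 Hardness

**Proof of Theorem 3.** Here $d$ is fixed and constants may depend on it. Let $F:\{0,1\}^s\to\{0,1\}$ be the pseudorandom function, computed by a layered threshold circuit of constant depth $\ell$. We let $s\to\infty$. The use of a penalty to suppress non-Boolean inputs follows [3].

*Step 1: a network with unrestricted weights.* Let $Q=B^2/(d+1)$, a stochastic matrix. A *block* maps a field $f$ to $\sigma(KQf+t)$, with dimensions and entries polynomial in $s$. Linear maps can be merged into the next block, so blocks can implement $\operatorname{clip}(z)=\sigma(z)-\sigma(z-1)$.

Start from $H^1=\sigma(BX)$, with channels $0,\dots,s$. Compute the following with $O(\ell)$ blocks.

1. With $a=QH^1$, set $g_i=\sigma(a_i-1-sa_0)$ for $1\le i\le s$.
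2. Set $z=\operatorname{clip}(s^2Q^{\ell+2}g)$.
3. Feed $z$ through the circuit, one block per layer, replacing each gate $1[t\ge1]$ by $\operatorname{clip}(3t-1)$. Call the result $\tilde F\in[0,1]$. In parallel, compute $e=\sum_i\min(\bar z_i,1-\bar z_i)$, where $\bar z=Q^\ell z$.
4. Output $o=\sigma(Q(\tilde F-Me))$, where $M$ is a large polynomial in $s$.

If $e_u\le C/M$, every $z_{u'}$ within distance $2\ell$ of $u$ is $O(1/M)$-close to $\operatorname{round}(\bar z_u)$. The gates then act exactly, and $\tilde F_u=F(\operatorname{round}(\bar z_u))$. Hence for all inputs,
$$o=\sigma\big(Q(F(\operatorname{round}(\bar z))-Me)\big),$$
since both sides vanish wherever $MQe\ge1$. So $o$ can be computed from $X$ with oracle access to $F$.

*Step 2: the label reveals $F$.* Fix $v$. The variables $(BX)_{u,0}$ within distance $L-1$ of $v$ form a nondegenerate Gaussian vector. This is immediate for $d=0$. For $d\ge2$, the farthest node in any linear combination has a neighbor that occurs in no other term.

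With constant probability, then, $H^1_{u,0}$ is zero within distance $2$ of $v$ and at least $1$ at the other nodes of this ball. On this event $a_{v,0}=0$, while $a_{u,0}\ge c$ at every other relevant node.

With probability $1-o(1)$, all relevant $a_{u,i}$ are below $cs$ and no $a_{v,i}$ lies in $(1,1+C/s^2)$. The second statement holds because $a_{v,i}$ has bounded density on $(0,\infty)$.

When all these events occur, $g$ is supported at $v$. Thus $z$ equals $z^*=(1[a_{v,i}>1])_i$ within distance $2\ell+4$, and $(Bo)_v=\sqrt{d+1}\,F(z^*)$. Before conditioning, the bits of $z^*$ are i.i.d. and nonconstant.

*Step 3: orthogonal weights.* Pad all blocks to a common width $w$, and take $r=h=2w$ and $W_1=I$. All nodes have the same activation means, so (1) can implement any shared bias. We implement each block by two layers.

The first has weight $\operatorname{diag}(I_w,-I_w)$ and no uncentered bias. It maps nonnegative $(f,f')$ to $(Bf,0)$. The second uses the Halmos dilation
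$$\begin{pmatrix}K'&(I-K'K'^\top)^{1/2}\\(I-K'^\top K')^{1/2}&-K'^\top\end{pmatrix},\qquad K'=\frac{\lambda K}{d+1}.$$
This matrix is orthogonal for a small enough $\lambda=1/\operatorname{poly}(s)$. In block $j$, the first $w$ channels receive the uncentered bias $\lambda^jt$, and the others receive $\mu=0$. End with one more layer of the first kind. With $j$ blocks in total, the label is $(\lambda^j(Bo)_v,0,\dots,0)$, and the depth depends only on $\ell$.

It remains to bound the means $\mu_l$. In layer 2 they are at most $\sqrt{d+1}$. Since $B$ has norm at most $3$ on a tree, the last $w$ pre-activations of layer 3 are centered and $27$-Lipschitz. Erasing them requires means of size at most $27\sqrt{d+1}$. All other means are zero or carry a factor $\lambda$, and are at most $1$ when $\lambda$ is small enough. So Assumption 3.2 holds.

*Step 4: the distinguisher.* Given an oracle, simulate examples by Step 1 and run the supposed learner with $\epsilon=c\lambda^j$. Draw a test input conditioned on the events of Step 2, round the rescaled prediction, and compare it with the oracle's value at $z^*$.

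For the pseudorandom function and small $c$, they agree with probability at least $0.8$. With probability $1-o(1)$, $z^*$ has not been queried before. For a random function they therefore agree with probability at most $1/2+o(1)$. This contradicts pseudorandomness. ∎
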